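\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cZ}{\mathcal{Z}}

\title{A Constant-Degree Sum-of-Squares Lower Bound for Every\\
Spanning Subgraph of Maximum Degree $n^{1/2-\eps}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fix $\eps>0$ and a constant degree $d$. We show that a random graph
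$G\sim G(n,1/2)$ has the following property with high probability. For
\emph{every} $n$-vertex graph $H$ of maximum degree at most $n^{1/2-\eps}$,
degree $d$ Sum-of-Squares fails to refute that $H$ is a spanning subgraph of
$G$. The bijection and edge constraints are satisfied exactly, $H$ may be chosen
after seeing $G$, and the exponent $1/2$ cannot be raised. Cliques of size
$n^{1/2-\eps}$ and colorings with $n^{1/2+\eps}$ colors are special cases.

A planted copy of such an $H$ is usually easy to detect, so pseudo-calibration
does not apply directly. We construct for each $H$ a prior that hides it from
small subgraph counts, and we prove positivity for all of these priors at once.
\end{abstract}

\tableofcontents

\section{Introduction}

Let $H$ be an $n$-vertex graph with at least $n\log_2 n$ edges. A random graph
$G\sim G(n,1/2)$ is very unlikely to contain $H$, since the expected number of
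bijections that carry $H$ into $G$ is at most $n!/n^n$. This calculation does
not prove that any particular $G$ avoids $H$. The \emph{Sum-of-Squares} (SoS)
hierarchy searches for such proofs, using a semidefinite program of size
$n^{O(d)}$ at degree $d$.

The best understood case is that of a clique. Barak, Hopkins, Kelner, Kothari,
Moitra and Potechin \cite{BHK} showed that degree $o(\log n)$ cannot bound the
clique number of $G$ below $n^{1/2-o(1)}$. Their method,
\emph{pseudo-calibration}, reads a feasible solution off the distribution of a
graph with a planted clique. Pang \cite{Pang} later imposed the size of the
clique as an exact constraint. The other well-studied case is a partition of the
vertices into cliques, that is, a coloring of the complement. Kothari and
Manohar \cite{KM} proved a lower bound for a formulation in which a vertex may
receive several colors. Potechin and Xu \cite{PX} proved one for the exact
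formulation with $n^{1/2+\eps}$ colors.

For a general pattern $H$, the problem of \emph{detecting} a planted copy has
been studied. Yu, Zadik and Zhang \cite{YZZ} show that counting stars is optimal
among constant-degree tests. This says little about refutation. Counting edges
detects a planted spanning graph of large average degree, but it cannot prove
that such a graph is absent.

We ask whether the lower bound of \cite{BHK} has anything to do with cliques.
Is there some other pattern in which each vertex has at most $n^{1/2-\eps}$
neighbors, and whose absence SoS can prove? The pattern could be connected, use
every vertex, and be tailored to $G$. At constant degree the answer is no.

\begin{theorem}[Main Theorem]\label{thm:main}
Fix $\eps\in(0,1/2)$ and an even integer $d\ge2$. With probability $1-o(1)$ over
$G\sim G(n,1/2)$, there is no $n$-vertex graph $H$ of maximum degree at most
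$n^{1/2-\eps}$ for which degree $d$ SoS refutes that $G$ contains $H$.
\end{theorem}

So constant-degree SoS cannot rule out a clique factor, a power of a Hamilton
cycle, an expander, or a copy of a subgraph of the complement of $G$, as long as
the maximum degree is at most $n^{1/2-\eps}$. Taking one clique gives the
constant-degree case of \cite{BHK,Pang} at size $n^{1/2-\eps}$. Taking a union
of cliques gives the constant-degree case of \cite{PX}, with the additional
constraint that the color classes have prescribed, nearly equal sizes.

\begin{remark}[Scope]
The exponent $1/2$ is optimal, since degree $2$ refutes cliques of size
$4\sqrt n$. The maximum degree cannot be replaced by the spectral radius, since
constant degree refutes some bicliques of spectral radius about $n^{0.26}$.
Appendix~\ref{app:tight} proves both statements. The earlier results on cliques
and colorings allow $d$ to grow with $n$, whereas our proof is for constant $d$.
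We do not classify the refutable patterns of larger maximum degree.
\end{remark}

\section{Subgraph Containment and the Choice of a Prior}

\subsection{Pseudo-embeddings}

Let $H$ and $G$ have vertex set $[n]$. The variable $x_{ui}$ says that the
vertex $u$ of $H$ is sent to the vertex $i$ of $G$. We call $c=(u,i)$ a
\emph{cell}, with \emph{row} $u$ and \emph{column} $i$. A \emph{line} is a row
or a column. The axioms are
\begin{gather*}
x_c^2=x_c,\qquad \sum_{c\in l}x_c=1\ \text{ for each line }l,\qquad
x_cx_{c'}=0\ \text{ for distinct $c,c'$ in a line},\\
x_{ui}x_{vj}=0\ \text{ whenever }uv\in E(H)\text{ and }ij\notin E(G).
\end{gather*}

A set $\sigma$ of cells is a \emph{matching} if no two of its cells share a
line. We regard a matching as a partial injection from rows to columns. It is
\emph{valid} if it sends edges of $H$ to edges of $G$. All other sets of cells
are \emph{invalid}.

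Write $x_\sigma=\prod_{c\in\sigma}x_c$. A function $m$ on sets of at most $d$
cells defines a linear functional $m[\cdot]$ on polynomials of degree at most
$d$, by the rules $m[x_\sigma]=m(\sigma)$ and $x_c^2=x_c$.

\begin{definition}\label{def:pe}
A \emph{degree $d$ pseudo-embedding} of $H$ in $G$ is such a function $m$ with
the following properties.
\begin{enumerate}
\item $m(\emptyset)=1$, and $m$ vanishes on invalid sets.
\item (Line equations) $\sum_{c\in l}m(\sigma\cup\{c\})=m(\sigma)$ for all lines
$l$ and all $|\sigma|<d$.
\item (Positivity) $m[f^2]\ge0$ whenever $\deg f\le d/2$.
\end{enumerate}
\end{definition}

The first two conditions make $m$ vanish on every multiple of an axiom of degree
at most $d$. A pseudo-embedding therefore excludes every degree $d$ SoS
refutation, however large its coefficients.

\begin{theorem}[Theorem~\ref{thm:main}, restated]\label{thm:restated}
Fix $\eps\in(0,1/2)$ and an even $d\ge2$. With probability $1-o(1)$ over
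$G\sim G(n,1/2)$, every graph $H$ on $[n]$ of maximum degree at most
$n^{1/2-\eps}$ has a degree $d$ pseudo-embedding in $G$.
\end{theorem}

\subsection{Why the Obvious Prior Fails}

In the Bayesian reading of \cite{BHK}, a pseudo-distribution is the posterior of
an observer who can evaluate only low-degree polynomials of $G$. The prior must
be one that this observer cannot reject when shown a random graph.

Suppose that we plant a random copy of a $\Delta$-regular spanning graph $H$.
The number of edges then moves by about $\Delta$ standard deviations. We could
lower the density elsewhere, but other counts still move. If $H$ is a union of
cliques, the signed count of $4$-cycles moves by about $n\Delta^3$, while its
standard deviation is about $n^2$. This is visible once $\Delta\gg n^{1/3}$. So
we need a prior that cancels many counts at once.

Such priors are called \emph{quiet}. Their role in refutation is developed in
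\cite{BBKMW,KVWX}, and Nagda and Raghavendra \cite{NR} construct unusually quiet
priors for a single clique.

\section{A Technical Overview}

\paragraph{A quiet prior.}
Planting $H$ moves the signed count of a connected $v$-vertex graph by
$O(n^{1/2-\eps(v-1)})$ standard deviations. Only finitely many connected counts
therefore need repair. We repair them by moving a random sign matrix along their
gradients. The effect of such a move is almost linear up to about $\sqrt n$
standard deviations, and this is where the exponent $1/2$ enters. A fixed point
argument then cancels the shifts (Section~\ref{sec:prior}).

\paragraph{One positivity statement for all $H$.}
There are far too many patterns for a union bound. We instead write down the
pseudo-calibrated moment matrix $K(\Gamma,G)$ for embedding a \emph{variable}
graph $\Gamma$ in $G$. We show that for most $G$ it is close to a sum of squares
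of low-degree polynomials in $\Gamma$. This statement does not mention $H$.
Averaging $\Gamma$ over a quiet distribution of supergraphs of $H$ then gives
nearly positive moments for $H$ (Section~\ref{sec:pos}).

The main tool in this step is a recursion of Kothari and Lin \cite{KL}, which
factors a smoothed matrix-valued function by repeatedly taking square roots and
conditional variances. We adapt it to the deletion of edges, and follow it with
a random restriction in the manner of Lee, Raghavendra and Steurer \cite{LRS}.
Duality and subsampling were earlier applied to pseudo-calibration in
\cite{HKPRSS}.

\paragraph{Exact constraints.}
Truncation leaves small errors, and the axioms force the moment matrix to have a
large kernel. We remove the errors by a vanishing argument in the style of
Garland \cite{Gar}. To preserve positivity, we bound the matrix from below away
from the forced kernel. For this we embed slightly larger patterns in which a
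few pairs of vertices can be exchanged (Section~\ref{sec:exact}).

\section{Preliminaries}

\subsection{Notation}

Graphs are identified with their sets of edges. We write $G_{ij}=\pm1$ for the
signed adjacency matrix of $G$, with $G_{ii}=0$, and $G_T=\prod_{e\in T}G_e$.
The entries $H_{uv}$ are $0$ or $1$. For a symmetric matrix $M$, we write
$M=M_+-M_-$ for the decomposition into positive and negative parts. For a
multilinear polynomial $f$ in the cells, $|f|$ is the Euclidean norm of its
coefficients.

\subsection{Biased Fourier Analysis}

For $0<p\le1/2$ put
\[
\theta_p=\sqrt{\frac p{1-p}},\qquad
\chi^p_e(\Gamma)=\frac{\one_{e\in\Gamma}-p}{\sqrt{p(1-p)}}
\in\{1/\theta_p,\,-\theta_p\},\qquad \chi^p_T=\prod_{e\in T}\chi^p_e .
\]
The functions $\chi^p_T$ are orthonormal under $G(n,p)$. If $\Gamma\sim G(n,q)$
is obtained from $\Gamma'\sim G(n,p)$ by deleting edges independently, then
\begin{equation}\label{eq:noise}
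\E[\chi^p_T(\Gamma')\mid\Gamma]=(\theta_q/\theta_p)^{|T|}\chi^q_T(\Gamma).
\end{equation}

\begin{fact}[{Hypercontractivity \cite[Theorems 10.21 and 9.23]{OD}}]
\label{fact:hyper}
A polynomial $f$ of degree at most $j$ satisfies
$\|f\|_4^2\le(3/\sqrt p)^j\|f\|_2^2$ under $G(n,p)$. If $p=1/2$ and $j$ is
constant, then $|f|\le(\log n)^j\|f\|_2$ with probability $1-n^{-\omega(1)}$.
\end{fact}

\subsection{Rooted Counts}

Let $R\subseteq[n]$, and let $F$ be a set of edges on $[n]$ that touches $j$
vertices outside $R$. For a symmetric matrix $A$ define
\[
Z_{F,R}(A)=n^{-j/2}\sum_{\iota}\prod_{e\in F}A_{\iota e},
\]
where $\iota$ runs over the injections $V(F)\cup R\to[n]$ that fix $R$
pointwise. We write $Z_F=Z_{F,\emptyset}$.

\begin{fact}\label{fact:typical}
Fix constants $D\le\tau$. With probability $1-o(1)$ the graph $G\sim G(n,1/2)$
is \emph{typical}, meaning that
\begin{enumerate}
\item[(T1)] $\|G\|\le3\sqrt n$;
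\item[(T2)] $|Z_{F,R}(G)|\le(\log n)^{O(1)}$ whenever $|F|\le\tau$ and
$|R|\le D$;
\item[(T3)] $\E_{y\in[n]}\prod_{i\in S}(1+G_{iy})=1+o(1)$ whenever $|S|\le D$.
\end{enumerate}
\end{fact}

The bound (T1) is from \cite{FK}. Each $Z_{F,R}(G)$ has $L^2$ norm $O(1)$, so
Fact~\ref{fact:hyper} and a union bound give (T2). Applying (T2) to stars gives
(T3).

\section{The Pseudo-expectation}\label{sec:pe}

\begin{center}
\fbox{\begin{minipage}{0.94\textwidth}
\textbf{Parameters.} Let $D=2d$. Let $\tau$ be an even constant, sufficiently
large in terms of $d$ and $\eps$. Put
\[
\gamma=\tau^{-3/4},\qquad q=n^{-\gamma},\qquad \theta=\theta_q .
\]
Thus $\gamma\tau$ is large and $\gamma\sqrt\tau$ is small. A graph on $[n]$ is
\emph{sparse} if its maximum degree is at most $\Delta=4n^{1/2-\eps}$.

A quantity is \emph{negligible} if it is $O(n^{C-c\gamma\tau})$, where $C$ and
$c>0$ depend only on $d$. The letter $C$ in an exponent always denotes a
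constant that depends only on $d$. Implied constants may depend on $d,\eps$ and
$\tau$. All estimates are uniform in $H$, and $n$ is sufficiently large.
\end{minipage}}
\end{center}

\subsection{Definition of the Moments}

\begin{definition}
A \emph{quiet prior} for $H$ is a distribution $P$ on graphs $\Gamma\supseteq H$
with vertex set $[n]$ such that
\[
\E_{\Gamma\sim P}\,Z_{F,R}(\chi^q(\Gamma))=O(1)
\]
whenever $|R|\le D$, $|F|\le\tau$, and $F$ contains no edge of $H[R]$.
\end{definition}

\begin{lemma}\label{lem:prior}
Every sparse graph has a quiet prior.
\end{lemma}

Let $\phi$ be a uniformly random permutation of $[n]$, regarded as a matching.
For a density $p\le 1/2$ and a set $\sigma$ of cells, define
\begin{equation}\label{eq:kernel}
K^p_\sigma(\Gamma,G)=\E_\phi\Big[\one_{\sigma\subseteq\phi}
\sum_{|T|\le\tau}\theta_p^{|T|}\,\chi^p_T(\Gamma)\,G_{\phi T}\Big].
\end{equation}
Without truncation the inner sum is
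$\prod_e(1+\theta_p\chi^p_e(\Gamma)G_{\phi e})$. This is the likelihood ratio of
$G$ when $G$ is generated by adding random edges to $\phi\Gamma$. Given a quiet
prior $P$ for $H$, our pseudo-calibrated moments are
\begin{equation}\label{eq:moments}
m_H(\sigma)=\E_{\Gamma\sim P}K^q_\sigma(\Gamma,G),\qquad|\sigma|\le D .
\end{equation}

\subsection{The Constraints Hold Approximately}

\begin{definition}
An \emph{approximate embedding} of $H$ is a function $m$ on sets of at most $D$
cells such that
\begin{enumerate}
\item[(A1)] $m$ vanishes off matchings and satisfies the line equations;
\item[(A2)] $m(\sigma)$ is negligible for invalid $\sigma$, and
$\frac12n^{-|\sigma|}\le m(\sigma)\le2$ for valid $\sigma$;
\item[(A3)] $m[f^2]\ge-\xi|f|^2$ for all multilinear $f$ of degree at most $d$,
where $\xi$ is negligible.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:constraints}
If $G$ is typical and $H$ is sparse, then $m_H$ satisfies (A1) and (A2).
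\end{lemma}

\begin{proof}
The indicator $\one_{\sigma\subseteq\phi}$ satisfies (A1) for each $\phi$, so
$m_H$ does too.

Let $\sigma$ be a matching with row set $R$. On the support of $P$ we have
$\theta\chi^q_e=1$ for all $e\in H$. Separating the edges of $H[R]$ in
\eqref{eq:kernel} gives
\[
m_H(\sigma)=\Pr[\sigma\subseteq\phi]\sum_{T_0\subseteq H[R]}G_{\sigma T_0}
\sum_{k=0}^{\tau-|T_0|}y_k,\qquad
y_k=\theta^k\sum_{\substack{|T|=k\\T\cap H[R]=\emptyset}}
\E_P[\chi^q_T]\;\E[G_{\phi T}\mid\sigma\subseteq\phi].
\]
The sets $T$ fall into $O(1)$ orbits under the permutations that fix $R$
pointwise. Consider an orbit whose members touch $j$ vertices outside $R$. On
this orbit the second expectation is constant, and by (T2) it is at most
$n^{-j/2}(\log n)^{O(1)}$ in absolute value. The first expectations sum to
$O(n^{j/2})$, because $P$ is quiet. Hence $y_0=1$ and
$|y_k|\le\theta^k(\log n)^{O(1)}$.

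Extending each inner sum up to $k=\tau$ therefore makes a negligible change. The
result is
\[
(1+o(1))\Pr[\sigma\subseteq\phi]\prod_{e\in H[R]}(1+G_{\sigma e}),
\]
which gives (A2).
\end{proof}

\subsection{Proof of the Main Theorem}

We need three more lemmas. Call two polynomials of degree at most $d/2$
\emph{congruent} if their difference is a sum of multiples of axioms, each of
degree at most $d/2$.

\begin{lemma}\label{lem:pos}
With probability $1-o(1)$ over $G$, the function $m_H$ satisfies (A3) for every
sparse $H$.
\end{lemma}

\begin{lemma}\label{lem:correct}
Let $G$ be typical and $H$ sparse. Suppose that $m$ satisfies the line equations
and is negligible on invalid sets. Then there is a function $m'$ on sets of at
most $d$ cells that satisfies the line equations, vanishes on invalid sets, and
differs negligibly from $m$.
\end{lemma}

\begin{lemma}\label{lem:margin}
Let $G$ be typical, and suppose that every sparse graph has an approximate
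embedding in $G$. Let $H$ have maximum degree at most $n^{1/2-\eps}$. Then there
are a space $\cH$ of multilinear polynomials of degree at most $d/2$, and a
convex combination $m$ of approximate embeddings of supergraphs of $H$, such
that
\begin{enumerate}
\item every polynomial of degree at most $d/2$ is congruent to a member of
$\cH$;
\item $m[f^2]\ge n^{-C}|f|^2$ for all $f\in\cH$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:restated}]
By Fact~\ref{fact:typical} and Lemmas~\ref{lem:prior}, \ref{lem:constraints} and
\ref{lem:pos}, with probability $1-o(1)$ the graph $G$ is typical and every
sparse graph has an approximate embedding in it. Fix such a $G$.

Given $H$, take $m$ and $\cH$ from Lemma~\ref{lem:margin}. A set that is invalid
for $H$ is invalid for every supergraph of $H$. So Lemma~\ref{lem:correct}
applies to $m$ and gives $m'$.

The exponent in Lemma~\ref{lem:margin} does not depend on $\tau$, and $m'-m$ is
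negligible. For large $\tau$ we therefore have $m'[f^2]\ge0$ on $\cH$. Since
$m'$ satisfies the axioms exactly, $m'[f^2]$ depends only on the congruence
class of $f$. Positivity follows for all $f$ of degree at most $d/2$. Finally
$m'(\emptyset)\ge1/2-o(1)$, so $m'/m'(\emptyset)$ is a pseudo-embedding.
\end{proof}

\section{Construction of the Quiet Prior}\label{sec:prior}

This section proves Lemma~\ref{lem:prior}. Fix a sparse graph $H$.

\subsection{The Matrix of Edge Biases}

Put $\delta=n^{-\eps/10}$ and $v_0=\lceil5/\eps\rceil$. Let $\cF$ contain one
copy of each connected graph $F$ with $2\le v(F)\le v_0$, where $v(F)$ is the
number of vertices. Let $s$ assign independent uniform signs to the pairs in
$[n]$. For coefficients in the box
\begin{equation}\label{eq:box}
|c_F|\le\sqrt n\,\delta^{v(F)}\qquad(F\in\cF),
\end{equation}
define a random symmetric matrix $A$ by
\begin{equation}\label{eq:A}
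A_e=\frac1\theta\quad(e\in H),\qquad
A_e=\frac\theta2s_e+\sum_{F\in\cF}c_F\,n^{-v(F)/2}
\sum_{\iota:\,e\in\iota F}s_{\iota F\setminus\{e\}}\quad(e\notin H).
\end{equation}
Here $\iota$ runs over injections $V(F)\to[n]$. The expression multiplying $c_F$
is the derivative of $Z_F(s)$ with respect to $s_e$. The entry $A_e$ will be the
conditional mean of $\chi^q_e$ under the prior.

\subsection{Configurations}

We must bound expectations of products of entries of $A$. Let $F_1,\dots,F_k$,
with $k\le\tau$, be connected graphs, each with between $1$ and $\tau$ edges. We
consider two cases.
\begin{itemize}
\item In the \emph{unrooted} case $k\ge1$ and $R=\emptyset$.
\item In the \emph{rooted} case $k\ge0$ and $1\le|R|\le D$. There is one more
graph $F_0$, with at most $\tau$ edges, whose vertex set includes $R$. Each of
its components meets $R$, and it has no edge of $H[R]$.
\end{itemize}

A \emph{configuration} maps each $F_t$ injectively into $[n]$, with the map on
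$F_0$ fixing $R$. The images are the \emph{test pieces}, and they may overlap.
An edge of a test piece is \emph{planted} if it belongs to $H$. For every other
edge $e$ of each test piece, the configuration selects one term of \eqref{eq:A}.
If it selects the term $(F,\iota)$, we call the graph $\iota F$ a
\emph{corrector}. Note that this corrector contains $e$. The test pieces and the
correctors, counted with multiplicity, are the \emph{pieces}.

Multiply the selected terms together. Include a factor $1/\theta$ for each
occurrence of a planted edge, and the normalizing powers of $n$ from
$Z_{F_0,R},Z_{F_1},\dots,Z_{F_k}$. The result is a real \emph{weight} times a
monomial in $s$. The configuration is \emph{even} if this monomial is
identically $1$. It is \emph{connected} if the union of its pieces is connected,
after contracting $R$ to a point in the rooted case.

In the unrooted case with $k=1$, call a configuration \emph{principal} if it has
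no planted edge and has exactly one corrector, equal to the test piece.

\begin{lemma}\label{lem:config}
In the rooted case, and in the unrooted case with $k\ge2$, the even connected
configurations have total absolute weight $O(1)$. In the unrooted case with
$k=1$, the even configurations that are not principal have total absolute weight
$O(\sqrt n\,\delta^{v(F_1)+1})$.
\end{lemma}

\begin{proof}
The \emph{type} of a configuration records the shapes and attachments of its
correctors, the coincidences among its vertices and with $R$, and its planted
edges. There are $O(1)$ types, so we fix one.

Every edge of the union that is not planted lies in at least two pieces. Indeed,
it either is the edge at which a corrector is attached, or carries a sign $s_e$
that another piece must cancel.

Contract $R$, and choose a spanning tree of the union with as many planted edges
as possible. We use the following quantities.
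\begin{itemize}
\item $h$ is the number of planted edges in the tree.
\item $r$ is the number of correctors, and $b\ge2r$ is the sum of their numbers
of vertices.
\item $\nu$ is the number of occurrences of planted edges in test pieces.
\item $\mu_x$ is the number of pieces that contain the vertex $x$. For $x\in R$
we do not count $F_0$.
\end{itemize}
With sums over the vertices of the union, put
\[
\kappa=h-r+\sum_{x\notin R}(\mu_x-2)+\sum_{x\in R}\mu_x .
\]

Place the vertices one at a time along the tree. A vertex joined to its parent
by a planted edge has at most $\Delta$ possible positions, and any other vertex
has at most $n$. The normalizations contribute $n^{-\mu_x/2}$ at each vertex
$x$. The coefficients $c_F$ contribute at most $n^{r/2}\delta^b$. So the type
has total absolute weight
\begin{equation}\label{eq:type}
O\big(n^{-\kappa/2}\,n^{-\eps h}\,\delta^b\,n^{\gamma\nu/2}\big).
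\end{equation}

\emph{A lower bound on $\kappa$.} Count the pieces in the order in which this
exploration first meets them. A vertex $x$ reached by a planted edge shares a
piece with its parent, so it brings at most $\mu_x-1$ new pieces. A vertex
reached by any other edge shares two pieces with its parent, so it brings at
most $\mu_x-2$. In the unrooted case the first vertex brings $\mu_x$ pieces. In
the rooted case $R$ brings $F_0$ and at most $\sum_{x\in R}\mu_x$ others. There
are $k+r$ pieces other than $F_0$, so
\begin{equation}\label{eq:kappa}
\kappa\ge k-2\ \text{ (unrooted)},\qquad\kappa\ge k\ \text{ (rooted)}.
\end{equation}

\emph{An upper bound on $\nu$.} Let $X$ be the set of vertices outside $R$ that
touch a planted edge. By the choice of the tree, each of them touches a planted
tree edge, so $|X|\le2h$. Vertices outside $X\cup R$ have $\mu_x\ge2$. The
definition of $\kappa$ then gives
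\[
\sum_{x\in X\cup R}\mu_x\le\kappa+r-h+2|X|\le\kappa+r+3h .
\]
A graph with $y$ vertices and at most $\tau$ edges has at most
$\min(\tau,y^2)\le\sqrt\tau\,y$ edges. Apply this to the planted edges of each
test piece. For $F_0$, apply it to the planted edges inside $X$. That piece has
no planted edge inside $R$, and at most $D\le\sqrt\tau$ edges from each vertex
of $X$ to $R$. We obtain
\[
\nu\le2\sqrt\tau\,(\kappa+r+3h).
\]

\emph{The first assertion.} We may assume $\gamma\sqrt\tau\le\eps/5$. Here
$\kappa\ge0$ by \eqref{eq:kappa}. The exponent of $n$ in \eqref{eq:type} is at
most
\[
-\frac\kappa2-\eps h-\frac{\eps r}5+\frac\eps5(\kappa+r+3h)\le0 .
\]

\emph{The second assertion.} With a single test piece, every configuration is
connected. We have $\kappa\ge-1$ and $\nu\le\sqrt\tau|X|\le2\sqrt\tau\,h$. So
\eqref{eq:type} is $O(\sqrt n\,\delta^{3h+b})$.

Every edge of the test piece is planted or lies in a corrector, so
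$v(F_1)\le2h+b$. Hence $3h+b\ge v(F_1)+1$ unless $h=0$ and $b=v(F_1)$. In that
case the correctors partition the vertices of the test piece and cover its
edges. The test piece is connected, so there is just one corrector. Evenness
forces it to equal the test piece, and the configuration is principal.
\end{proof}

\subsection{Cancelling the Connected Counts}

\begin{lemma}\label{lem:fixed}
There is a vector $c$ in the box \eqref{eq:box} such that $\E Z_F(A)=O(1)$ for
every connected $F$ with at most $\tau$ edges.
\end{lemma}

\begin{proof}
The expectation $\E Z_F(A)$ is the total weight of the even configurations with
the single test piece $F$. If $v(F)>v_0$, none of them is principal.
Lemma~\ref{lem:config} then gives the bound $O(\sqrt n\,\delta^{v_0})=O(1)$ for
every $c$ in the box.

For $F\in\cF$ the principal configurations have total weight $\lambda_Fc_F$,
where
\[
\lambda_F=(\theta/2)^{|F|-1}\,|F|\,|\mathrm{Aut}(F)|\;n^{-v(F)}\,
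\#\{\iota:\iota F\cap H=\emptyset\}\ \ge\ \tfrac12(\theta/2)^{v_0^2}.
\]
The inequality holds because almost all copies of $F$ avoid $H$. Thus
$\E Z_F(A)=\lambda_Fc_F+\rho_F(c)$, where $\rho_F$ is a polynomial that is
$O(\sqrt n\,\delta^{v(F)+1})$ on the box.

For large $\tau$ we have $\gamma v_0^2<\eps/10$, so $\delta=o(\lambda_F)$. The
continuous map $c\mapsto(-\rho_F(c)/\lambda_F)_{F\in\cF}$ therefore sends the
box into itself. By Brouwer's theorem it has a fixed point. At that point
$\E Z_F(A)=0$ for all $F\in\cF$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:prior}}

Fix $c$ as in Lemma~\ref{lem:fixed}. Let $F$ and $R$ be as in the definition of
a quiet prior. We first show that $\E Z_{F,R}(A)=O(1)$.

Let $F_0$ consist of $R$ and the components of $F$ that meet $R$. Let
$F_1,\dots,F_k$ be the other components. If $R=\emptyset$, omit the index $0$.
Given a configuration and a set $B$ of indices, consider the subconfiguration
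formed by the test pieces indexed by $B$ and their selected terms. Put $g_B=1$
if it is even and its test pieces are vertex-disjoint, and $g_B=0$ otherwise.
Then $\E Z_{F,R}(A)$ is the sum over all configurations of the weight times
$g_{\{0,\dots,k\}}$.

Define cumulants $g^*_B$ by $g_B=\sum_\pi\prod_{B'\in\pi}g^*_{B'}$, where $\pi$
runs over the partitions of $B$. By M\"obius inversion, $g_B^*$ is a fixed
integer combination of the products $\prod_{B'\in\pi}g_{B'}$. So it is bounded,
and it vanishes unless the subconfiguration is even.

The cumulant also vanishes unless the subconfiguration is connected. Otherwise
$B$ splits into nonempty sets $B_1,B_2$ whose pieces occupy disjoint sets of
vertices. Then $g_{B'}=g_{B'\cap B_1}g_{B'\cap B_2}$ for all $B'\subseteq B$,
and the usual induction on $|B|$ gives $g^*_B=0$.

Weights are multiplicative over the indices, so
\[
\E Z_{F,R}(A)=\sum_\pi\prod_{B\in\pi}\
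\sum_{\text{configurations on }B}\text{weight}\cdot g^*_B .
\]
For $B=\{t\}$ with $t\ge1$, the inner sum is $\E Z_{F_t}(A)$, which is $O(1)$ by
Lemma~\ref{lem:fixed}. Every other inner sum is $O(1)$ by
Lemma~\ref{lem:config}, in its rooted form if $0\in B$ and its unrooted form
otherwise. This proves that $\E Z_{F,R}(A)=O(1)$.

It remains to turn $A$ into a distribution on graphs. The innermost sum in
\eqref{eq:A} has $O(n^{v(F)-2})$ terms, and each monomial occurs $O(1)$ times.
The whole sum over $\cF$ therefore has $L^2$ norm $O(n^{-1/2})$. By
Fact~\ref{fact:hyper}, with probability $1-n^{-\omega(1)}$ we have
$|A_e|\le\theta$ for all $e\notin H$.

On this event every $A_e$ lies in $[-\theta,1/\theta]$. We may then draw the
edges of $\Gamma$ independently with $\E[\chi^q_e(\Gamma)\mid s]=A_e$, and each
edge of $H$ is present with probability $1$. Off this event put $\Gamma=H$. All
the counts are bounded by $n^{O(1)}$, so
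\[
\E Z_{F,R}(\chi^q(\Gamma))=\E Z_{F,R}(A)+o(1)=O(1).\qquad\square
\]

\section{Approximate Positivity for All Patterns}\label{sec:pos}

This section proves Lemma~\ref{lem:pos}. Call a matrix-valued function of a
graph a \emph{low-degree square sum} if it is a sum of terms $BB^{\mathsf T}$ in
which the entries of $B$ have degree at most $\tau/2$. Such a function has
degree at most $\tau$ and is positive semidefinite at every graph.

\subsection{Deleting Edges Produces Low-Degree Squares}

The recursion in the next proof is that of \cite[Section 1.2]{KL}, where it is
used for symmetric noise on the cube.

\begin{lemma}\label{lem:factor}
Let $p'\le1/2$, and let $p\le\min\{(p')^4,\,n^{-\gamma/4}\}$. Obtain
$\Gamma\sim G(n,p)$ from $\Gamma'\sim G(n,p')$ by deleting edges independently.
Let $Q(\Gamma')$ be positive semidefinite with norm at most $n^{O(1)}$ for every
$\Gamma'$. Then
\[
\E[Q\mid\Gamma]=\Sigma+\cE,
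\]
where $\Sigma$ is a low-degree square sum and every entry of $\cE$ has $L^2$
norm at most $p^{\tau/20}\,\E\tr Q+n^{-\omega(1)}$.
\end{lemma}

\begin{proof}
Put $L=\lceil\log^2n\rceil$ and $\lambda=2^{-1/L}$, so that
$1-\lambda\ge1/(2L)$. Delete the edges in stages
$\Gamma'=\Gamma_0\supseteq\dots\supseteq\Gamma_L\supseteq\Gamma$, where
$\Gamma_t$ has density $p_t=\lambda^tp'$. Starting from $Q_0=Q$, define
\[
B_t=\E[Q_{t-1}^{1/2}\mid\Gamma_t],\qquad Q_t=\E[Q_{t-1}\mid\Gamma_t]-B_t^2 .
\]
The matrix $Q_t$ is the conditional variance of $Q_{t-1}^{1/2}$. So it is
positive semidefinite, and $\E\tr Q_t\le\E\tr Q$. Subtracting
$\frac12\sup\|Q_{t-1}\|^{1/2}$ times the identity from $Q_{t-1}^{1/2}$ does not
change its variance. Hence $\sup\|Q_t\|\le\frac14\sup\|Q_{t-1}\|$. By the Markov
property,
\[
\E[Q\mid\Gamma]=\sum_{t=1}^L\E[B_t^2\mid\Gamma]+\E[Q_L\mid\Gamma],
\]
and the last term has norm $n^{-\omega(1)}$.

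Fix $t$, and write $\Gamma_t=\Gamma\cup Y$ for an independent random graph $Y$.
Then $\E[B_t^2\mid\Gamma]=\E_YB_t(\Gamma\cup Y)^2$. Let $f$ be an entry of
$Q_{t-1}^{1/2}$, and let $g$ be the same entry of $B_t$. By \eqref{eq:noise},
$\hat g(T)^2\le\lambda^{|T|}\hat f(T)^2$. Let $g_Y^{=j}$ be the degree $j$ part
of the function $\Gamma\mapsto g(\Gamma\cup Y)$.

Split $\chi^{p_t}_e(\Gamma\cup Y)$ into its mean given $Y$ and a remainder. The
two parts have mean zero and are orthogonal, and the remainder has squared norm
$p/p_t\le2p/p'$. Expanding each character in this way gives
\[
\E_Y\|g_Y^{=j}\|_2^2\le\sum_T\binom{|T|}j\Big(\frac{2p}{p'}\Big)^j
\lambda^{|T|}\hat f(T)^2\le\Big(\frac{4Lp}{p'}\Big)^j\|f\|_2^2 .
\]
The last step uses $\binom kj\lambda^k(1-\lambda)^j\le1$. By
Fact~\ref{fact:hyper} and $p'\ge p^{1/4}$, for every $j$ we have
\[
\big(\E_Y\|g_Y^{=j}\|_4^2\big)^{1/2}\le(12Lp^{1/4})^{j/2}\|f\|_2
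\le p^{j/9}\|f\|_2 .
\]
In the norm on the left, $g$ and its part of degree at most $\tau/2$ both have
size at most $2\|f\|_2$. Their difference has size at most $p^{\tau/18}\|f\|_2$.

For each $Y$, replace $B_t(\Gamma\cup Y)$ by its part of degree at most $\tau/2$
in $\Gamma$. This turns $\E_YB_t(\Gamma\cup Y)^2$ into a low-degree square sum.
By Cauchy--Schwarz, the $(I,J)$ entry changes in $L^2$ by at most
\[
4p^{\tau/18}\sum_{I'}\big\|(Q_{t-1}^{1/2})_{II'}\big\|_2
\big\|(Q_{t-1}^{1/2})_{JI'}\big\|_2\le4p^{\tau/18}\,\E\tr Q .
\]
Summing over $t$ proves the lemma, since $4Lp^{\tau/18}\le p^{\tau/20}$.
\end{proof}

\subsection{Factorization of the Kernel}

Let $K^p(\Gamma,G)$ be the matrix with entries $K^p_{I\cup J}(\Gamma,G)$, where
$I$ and $J$ run over sets of at most $d$ cells. Its dimension is $N\le n^C$.

\begin{lemma}\label{lem:kernel}
With probability $1-o(1)$ over $G$ we can write $K^q(\cdot,G)=\Sigma+\cE$. Here
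$\Sigma$ is a low-degree square sum, and the entries of $\cE$ have degree at
most $\tau$ and negligible $L^2$ norm under $G(n,q)$.
\end{lemma}

\begin{proof}
Put $p=q^{1/4}$. We use Lemma~\ref{lem:factor} once on each argument of the
kernel.

\emph{The argument $G$.} Fix a graph $\Gamma'$, and let $Q(G)=K^p(\Gamma',G)_-$.
Apply Lemma~\ref{lem:factor} with densities $1/2$ and $p$. By \eqref{eq:noise},
\[
\sum_T\theta_p^{|T|}\hat Q(T)\chi^p_T=\Sigma_1+\cE_1 .
\]
Let $\cE_1^{\le\tau}$ be the part of $\cE_1$ of degree at most $\tau$. The
definition \eqref{eq:kernel} gives
\[
-\E_G\|Q\|_F^2=\E_G\langle Q,K^p(\Gamma',G)\rangle
=\E_\phi\sum_{I,J}\one_{I\subseteq\phi}\one_{J\subseteq\phi}\,
\big(\Sigma_1+\cE_1^{\le\tau}\big)_{IJ}(\phi\Gamma').
\]
The contribution of $\Sigma_1$ is nonnegative. To bound the rest, put
\[
\Lambda_\sigma^2=\sum_{|T|\le\tau}
\big(\E_\phi\one_{\sigma\subseteq\phi}\chi^p_T(\phi\Gamma')\big)^2,
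\qquad\Lambda=\sum_{I,J}\Lambda_{I\cup J}.
\]
By Cauchy--Schwarz,
$\E_G\|Q\|_F^2\le\Lambda\,(p^{\tau/20}\E_G\tr Q+n^{-\omega(1)})$. Since
$\tr Q\le\sqrt N\|Q\|_F$, it follows that
\[
\E_G\|Q\|_F^2\le N\Lambda^2p^{\tau/10}+\Lambda\,n^{-\omega(1)} .
\]

Now let $\Gamma'\sim G(n,p)$. If $\phi'$ is an independent copy of $\phi$, then
orthonormality gives
\[
\E\Lambda_\sigma^2\le\sum_{|T|\le\tau}\Pr[\phi^{-1}T=\phi'^{-1}T].
\]
Each isomorphism class of sets $T$ contributes exactly $1$ to this sum, so the
sum is $O(1)$. Therefore $\E_{\Gamma',G}\|K^p_-\|_F^2$ is negligible. By
Markov's inequality, with probability $1-o(1)$ the graph $G$ is such that
$\E_{\Gamma'}\|K^p(\Gamma',G)_-\|_F^2$ is negligible. Fix such a $G$.

\emph{The argument $\Gamma$.} We have
$\E_{\Gamma'}K^p_I=\Pr[I\subseteq\phi]\le1$, and hence
$\E_{\Gamma'}\tr K^p_+\le2N$. By \eqref{eq:noise} and \eqref{eq:kernel},
\[
K^q(\Gamma,G)=\E[K^p_+\mid\Gamma]-\E[K^p_-\mid\Gamma].
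\]
Apply Lemma~\ref{lem:factor}, with densities $p$ and $q$, to the first term. The
second term is negligible in $L^2$. The total error has degree at most $\tau$,
because both $K^q$ and $\Sigma$ do.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:pos}}

Fix $G$ as in Lemma~\ref{lem:kernel}. Let $H$ be any sparse graph, and let $P$
be its quiet prior. A permutation $\psi$ of the rows acts on sets of cells and
on $\Gamma$, and $K^q_{\psi\sigma}(\psi\Gamma,G)=K^q_\sigma(\Gamma,G)$. Taking
$\psi$ uniformly random, we get
\[
m_H(I\cup J)=\E_{\psi}\E_{\Gamma\sim P}\,\Sigma_{\psi I,\psi J}(\psi\Gamma)
+\E_{\psi}\E_{\Gamma\sim P}\,\cE_{\psi I,\psi J}(\psi\Gamma).
\]
The first term defines a positive semidefinite matrix. It suffices to show that
the second is negligible.

Let $R$ be the set of rows of $I\cup J$, and condition on $\psi|_R$. This fixes
the entry of $\cE$. Let $T$ have at most $\tau$ edges and touch $j$ vertices
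outside $\psi R$. Then $\psi^{-1}T$ is a uniformly random rooted copy of a fixed
graph. Each edge of $H[R]$ in it contributes the constant $1/\theta$, and
quietness applies to the remaining edges. Hence
\[
\E[\chi^q_T(\psi\Gamma)\mid\psi|_R]=O(\theta^{-D^2}n^{-j/2}).
\]
There are $O(n^j)$ such sets $T$ for each $j$. The squares of these means
therefore sum to $O(\theta^{-2D^2})=O(n)$. By Cauchy--Schwarz, the conditional
mean of the entry of $\cE$ is $O(\sqrt n)$ times its $L^2$ norm under $G(n,q)$,
which is negligible. \qed

\section{From Approximate to Exact Constraints}\label{sec:exact}

Fix a typical $G$ and a sparse $H$. The arguments of this section are
deterministic.

\subsection{Weights and Line Operators}

For cells $c=(u,i)$ and $c'=(u',i')$, put $w(c,c')=0$ if they share a line, and
$w(c,c')=1+H_{uu'}G_{ii'}$ otherwise. For a tuple $\sigma=(c_1,\dots,c_j)$ put
\[
w(\sigma)=\prod_{s<t}w(c_s,c_t),\qquad w(c\mid\sigma)=\prod_tw(c,c_t).
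\]
Thus $w(\sigma)$ is at least $1$ if the tuple lists a valid matching without
repetition, and is $0$ otherwise. We use two estimates, in which $\sigma$ is
valid and has at most $d$ cells.
\begin{enumerate}
\item[(W1)] We have $w(c\mid\sigma)=1$ outside $O(\Delta)$ rows and the columns
of $\sigma$. For each line $l$ that misses $\sigma$, we have
$\E_{c\in l}w(c\mid\sigma)=1+o(1)$.
\item[(W2)] For distinct lines $l,l'$, the matrix
$(w(c,c')-1)_{c\in l,\,c'\in l'}$ has spectral norm $o(n)$.
\end{enumerate}
The first part of (W1) is immediate. It implies the second part for columns, and
(T3) gives the second part for rows. For two rows, (W2) follows from (T1). In
the other cases the matrix has $O(n\Delta)$ nonzero entries, each of absolute
value $1$.

Let $\cZ_j$ be the space of symmetric functions on valid $j$-tuples, extended by
zero to all tuples. Give it the inner product
$\langle f,g\rangle=\E_\sigma w(\sigma)f(\sigma)g(\sigma)$, where $\sigma$ is a
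uniformly random tuple of cells. Its norm agrees with the Euclidean norm up to a
factor $n^C$. For each line $l$ define $\partial_l:\cZ_{j+1}\to\cZ_j$ by
\[
(\partial_lz)(\sigma)=\E_{c\in l}\,w(c\mid\sigma)\,z(\sigma,c).
\]
These operators commute. Write $\partial z=(\partial_lz)_l$. We give families
$\alpha=(\alpha_l)_l$ in $\cZ_j$ the norm
$\|\alpha\|^2=\frac1n\sum_l\|\alpha_l\|^2$.

For a cell $c$, let $\alpha_c$ be the sum of $\alpha_l$ over the two lines
through $c$. Then
\[
\langle\partial z,\alpha\rangle=\E_{\sigma,c}\,w(\sigma,c)\,z(\sigma,c)\,
\alpha_c(\sigma).
\]
So the adjoint $\partial^*\alpha$ is the symmetrization of the function
$(\sigma,c)\mapsto\alpha_c(\sigma)$.

\subsection{Correcting the Moments: Proof of Lemma~\ref{lem:correct}}

Call a family $\alpha$ in $\cZ_j$ \emph{closed} if it satisfies three
conditions:
\begin{enumerate}
\item[(i)] $\alpha_l(\sigma)=0$ when $l$ meets $\sigma$;
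\item[(ii)] $\sum_{\text{rows }l}\alpha_l=\sum_{\text{columns }l}\alpha_l$;
\item[(iii)] if $j\ge1$, then $\partial_{l'}\alpha_l=\partial_l\alpha_{l'}$ for
all $l,l'$.
\end{enumerate}
Every family of the form $\partial z$ is closed.

\begin{lemma}\label{lem:closed}
For $j<d$, every closed family $\alpha$ in $\cZ_j$ equals $\partial z$ for some
$z$ with $\|z\|=O(\|\alpha\|)$.
\end{lemma}

\begin{proof}
With $\rho$ a uniformly random $(j-1)$-tuple, the formula for the adjoint gives
\begin{equation}\label{eq:bochner}
(j+1)\|\partial^*\alpha\|^2=\E_{\sigma,c}\,w(\sigma,c)\,\alpha_c(\sigma)^2
+j\,\E_{\rho,c,c'}\,w(\rho,c,c')\,\alpha_c(\rho,c')\,\alpha_{c'}(\rho,c).
\end{equation}

For the first term, fix a valid $\sigma$. Let $a_u$ and $b_i$ be the values
$\alpha_l(\sigma)$ on rows and on columns. They vanish on the lines that meet
$\sigma$. By (W1),
\[
\E_{u,i}\,w((u,i)\mid\sigma)(a_u+b_i)^2
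=(1+o(1))\big(\E a_u^2+\E b_i^2\big)+2\,\E a_u\,\E b_i .
\]
For the cross term we used that $w(\cdot\mid\sigma)-1$ is bounded and has
$o(n^2)$ nonzero entries. The last product is nonnegative by (ii). So the first
term of \eqref{eq:bochner} is at least $(1-o(1))\|\alpha\|^2$.

The second expectation is
\[
\frac1{n^2}\sum_{l,l'}\E_\rho\,w(\rho)\,\E_{c\in l,\,c'\in l'}\;
w(c,c')\cdot w(c'\mid\rho)\alpha_l(\rho,c')\cdot
w(c\mid\rho)\alpha_{l'}(\rho,c).
\]
Replace $w(c,c')$ by $1$. The terms with $l=l'$ vanish by (i). So (W2) and
Cauchy--Schwarz show that the change is $o(\|\alpha\|^2)$. What remains is
$n^{-2}\sum_{l,l'}\langle\partial_{l'}\alpha_l,\partial_l\alpha_{l'}\rangle$,
which is nonnegative by (iii).

Hence $\|\partial^*\alpha\|^2\ge\|\alpha\|^2/(2d)$ for closed $\alpha$. The
operator $\partial\partial^*$ maps the space of closed families to itself, and
it is at least $1/(2d)$ there. Take
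$z=\partial^*(\partial\partial^*)^{-1}\alpha$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:correct}]
Set $m$ to zero on invalid sets, and write
$m(\sigma)=n^{-j}w(\sigma)z_j(\sigma)$ for $|\sigma|=j$. The line equations
become
\begin{equation}\label{eq:lines}
\partial_lz_{j+1}(\sigma)=\one[l\text{ misses }\sigma]\,z_j(\sigma),
\end{equation}
and they hold up to negligible errors. We construct exact solutions $z'_j$ with
$z'_j-z_j$ negligible, starting from $z'_0=z_0$.

Given $z'_0,\dots,z'_j$, the family
$\alpha_l(\sigma)=\one[l\text{ misses }\sigma]\,z'_j(\sigma)$ is closed.
Condition (i) is clear, and both sums in (ii) equal $(n-j)z'_j$. In (iii), both
sides vanish at $\rho$ if $l$ or $l'$ meets $\rho$. For distinct lines that miss
$\rho$, both sides equal
\[
z'_{j-1}(\rho)-\frac1n\sum_{c\in l\cap l'}w(c\mid\rho)\,z'_j(\rho,c).
\]

So $\alpha-\partial z_{j+1}$ is closed and negligible. By
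Lemma~\ref{lem:closed} it equals $\partial z$ for a negligible $z$. Put
$z'_{j+1}=z_{j+1}+z$. After $d$ steps, take
$m'(\sigma)=n^{-|\sigma|}w(\sigma)z'_{|\sigma|}(\sigma)$.
\end{proof}

\subsection{Swaps Detect Harmonic Functions}

A \emph{$j$-swap} $o$ consists of $2j$ distinct rows $u_t,u'_t$ and $2j$
distinct columns $i_t,i'_t$, for $1\le t\le j$. These form $j$ blocks of size
$2\times2$. For $\beta\in\{0,1\}^j$, let $\sigma_\beta$ be the matching that
contains $(u_t,i_t)$ and $(u'_t,i'_t)$ when $\beta_t=0$, and the other two cells
of the block when $\beta_t=1$.

A \emph{corner} of $o$ picks one cell from each block. Each corner lies in
exactly one $\sigma_\beta$, and we give it the sign $(-1)^{|\beta|}$. For
$f\in\cZ_j$, let $f(o)$ be the signed sum of $f$ over the $4^j$ corners.

Let $H_o$ be the union of the images of $H$ under the group generated by the
transpositions $(u_t\,u'_t)$. Its maximum degree is at most four times that of
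$H$. The swap is \emph{admissible} if the matchings $\sigma_\beta$ are valid for
$H_o$.

\begin{lemma}\label{lem:swap}
Let $1\le j\le d/2$, and let $f\in\cZ_j$ satisfy $\partial f=0$. Then
$\|f\|=O(\max_o|f(o)|)$, where the maximum is over admissible $j$-swaps.
\end{lemma}

\begin{proof}
Choose the $2j$ rows and $2j$ columns independently and uniformly. Let $\sigma$
be the corner $((u_t,i_t))_t$, and put
\[
\Omega=\prod_{s<t:\ u_su_t\in H}(1+G_{i_si_t})(1+G_{i_si'_t})
(1+G_{i'_si_t})(1+G_{i'_si'_t}).
\]
Call the choice \emph{degenerate} if a primed column equals another chosen
column, or if a primed row is equal or $H$-adjacent to another chosen row. Given
$\sigma$, this has probability $o(1)$. Every corner $\sigma'$ is a uniformly
random tuple. By Cauchy--Schwarz, degenerate choices therefore contribute
$o(\|f\|^2)$ to the mean of any bounded multiple of $f(\sigma)f(\sigma')$.

A nondegenerate choice with $\Omega f(\sigma)\ne0$ is an admissible swap. We
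claim that for each of the $4^j$ corner positions $\sigma'$,
\begin{equation}\label{eq:corner}
\E[\Omega f(\sigma)f(\sigma')]=\big(\one_{\sigma'=\sigma}+o(1)\big)\|f\|^2 .
\end{equation}
Summing with signs and discarding degenerate choices then gives
$\|f\|^2=O(\E|f(\sigma)|\cdot\max_o|f(o)|)$. Since $\E|f(\sigma)|\le\|f\|$, this
proves the lemma.

Suppose first that $\sigma'$ uses a primed row $u'_t$. The factor
$\Omega f(\sigma)$ does not depend on $u'_t$. Let $l$ be the column of the
$t$-th cell of $\sigma'$, and let $\rho$ consist of its other cells. We may
assume that $\rho$ is valid and misses $l$, since otherwise $f(\sigma')=0$. From
$\partial_lf=0$ and (W1),
\[
\big|\E_{u'_t}f(\sigma')\big|=\big|\E_{c\in l}(1-w(c\mid\rho))f(\rho,c)\big|
\le o(1)\big(\E_{c\in l}f(\rho,c)^2\big)^{1/2}.
\]
Cauchy--Schwarz gives \eqref{eq:corner} in this case.

Now suppose that $\sigma'$ uses only unprimed rows. Average over the primed
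columns that $\sigma'$ does not use, one at a time. By (T3), outside degenerate
choices, each average replaces the factors of $\Omega$ that contain this column
by $1+o(1)$. If $\sigma'=\sigma$, we are left with
$\E\,w(\sigma)f(\sigma)^2=\|f\|^2$, up to $o(\|f\|^2)$.

Otherwise, consider a factor $1+G_{i_si'_t}$ in which $\sigma'$ uses $i'_t$ but
not $i_s$. Fix all variables except these two. The rest of the integrand is a
function of $i_s$ bounded by $O(|f(\sigma)|)$, times a function of $i'_t$
bounded by $O(|f(\sigma')|)$. By (T1), replacing the factor by $1$ costs
$O(n^{-1/2}\|f\|^2)$. Remove all such factors in turn.

Finally, take a primed column $i'_t$ of $\sigma'$, and let $\rho$ consist of the
other cells of $\sigma'$. Wherever $f(\sigma')\ne0$, the remaining factors that
contain $i'_t$ multiply to $w((u_t,i'_t)\mid\rho)$. Averaging over $i'_t$
produces $\partial_lf(\rho)$ for the row $l=u_t$, which is zero. This proves
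\eqref{eq:corner}.
\end{proof}

\subsection{The Positivity Margin: Proof of Lemma~\ref{lem:margin}}

Identify $f_j\in\cZ_j$ with the polynomial $\sum_\sigma f_j(\sigma)x_\sigma$,
summed over valid sets of $j$ cells. Let $\cH$ consist of the sums
$f=\sum_{j\le d/2}f_j$ with $\partial f_j=0$ for all $j\ge1$.

\emph{Every polynomial is congruent to a member of $\cH$.} Pass to the
multilinear part and discard the invalid monomials. The top-degree part, of
degree $j$ say, is the sum of an element of $\ker\partial$ and an element
$\partial^*\alpha$. Up to invalid monomials, the polynomial
$j\,\partial^*\alpha$ equals
\[
\sum_{|\sigma|=j-1}\ \sum_{l\text{ missing }\sigma}\alpha_l(\sigma)\,x_\sigma
\sum_{c\in l}x_c .
\]
By the line axioms, this is congruent to a polynomial of degree at most $j-1$.
Now continue by induction on the degree.

\emph{The functional $m$.} Let $o$ be an admissible $j$-swap with
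$0\le j\le d/2$. For the empty swap we have $H_o=H$. The graph $H_o$ is sparse,
so it has an approximate embedding $m_o$. The transpositions $(u_t\,u'_t)$ are
automorphisms of $H_o$. By averaging, we may assume that $m_o$ is invariant
under them. Let $m$ be the mean of the $m_o$, of which there are at most $n^C$.

Put $g_o=\sum_\beta(-1)^{|\beta|}x_{\sigma_\beta}$. This polynomial has degree
at most $d$, and each of the transpositions negates it. Hence
$m_o[g_ox_\sigma]=0$ whenever $\sigma$ avoids both rows of some block. In
particular this holds when $|\sigma|<j$.

If $|\sigma|=j$ and $\sigma$ meets the rows of every block, then
$\sigma\cup\sigma_\beta$ is a matching only when $\sigma$ is a corner contained
in $\sigma_\beta$. All the values $m_o(\sigma_\beta)$ are equal, and by (A2)
their common value $t_o$ is at least $\frac12n^{-2j}$. For $f\in\cH$ we conclude
that
\begin{equation}\label{eq:test}
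m_o[g_of]=t_o\,f_j(o)+\sum_{k>j}m_o[g_of_k].
\end{equation}

\emph{The lower bound.} Fix $f\in\cH$. Let $\xi$ be the negligible quantity in
(A3), and put $S^2=m[f^2]+\xi|f|^2$. Each quadratic form
$g\mapsto m_o[g^2]+\xi|g|^2$ is positive semidefinite in degree $d$. Its value
at $f$ is therefore at most $n^CS^2$, and its value at $g_o$ is $O(1)$.
Cauchy--Schwarz gives
\[
|m_o[g_of]|\le n^C(S+\xi|f|).
\]
Combine this with \eqref{eq:test} and Lemma~\ref{lem:swap}, or with
\eqref{eq:test} alone when $j=0$. We obtain
\[
|f_j|\le n^C\Big(S+\xi|f|+\sum_{k>j}|f_k|\Big).
\]
Downward induction on $j$ gives $|f|\le n^C(S+\xi|f|)$, with a larger $C$ that
still depends only on $d$. For large $\tau$ the terms involving $\xi$ can be
absorbed. Hence $m[f^2]\ge n^{-C}|f|^2$, after enlarging $C$ once more. \qed

\appendix

\section{Patterns That Can Be Refuted}\label{app:tight}

The first certificate below is the standard spectral one. The second follows the
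idea of the biclique certificates of Buhai, Kothari and Steurer \cite{BKS}. We
include the short proofs to delimit Theorem~\ref{thm:main}.

\begin{proposition}
Fix $\eta\in(0,1/2)$. The following hold with probability $1-o(1)$ over
$G\sim G(n,1/2)$.
\begin{enumerate}
\item No graph containing a clique of size $k>3\sqrt n+1$ has a degree $2$
pseudo-embedding in $G$.
\item Let $a=\lceil n^\eta\rceil$ and $b=\lceil n^{1/2+\eta}\rceil$. No graph
containing $K_{a,b}$ has a pseudo-embedding in $G$ of degree
$4\lceil2/\eta\rceil$.
\end{enumerate}
\end{proposition}

The spectral radius of $K_{a,b}$ is $\sqrt{ab}=(1+o(1))n^{1/4+\eta}$.

\begin{proof}
For the first part, let $y_i$ be the sum of $x_{ui}$ over the vertices $u$ of
the clique. The axioms give $\sum_iy_i^2=k$ and
$\sum_{i,j}G_{ij}y_iy_j=k(k-1)$. Positivity then forces
$k-1\le\|G\|\le3\sqrt n$.

For the second part, put $r=\lceil2/\eta\rceil$ and $M=\binom ar\ge n$, and
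redefine $G_{ii}=1$. For each $r$-subset $S$ of the small side, let
\[
Y_S(i)=\prod_{u\in S}\sum_jG_{ij}x_{uj}.
\]
Modulo the axioms, each factor has square $1$. By the Chernoff bound, with high
probability $|\sum_i\prod_{j\in J}G_{ij}|=O(\sqrt{n\log n})$ for every nonempty
set $J$ of at most $2r$ vertices.

Under a pseudo-embedding $m$, the matchings on a fixed set of at most $2r$ rows
have nonnegative values that sum to $1$. Hence
\[
m\Big[\sum_i\Big(\sum_SY_S(i)\Big)^2\Big]\le Mn+O(M^2\sqrt{n\log n}).
\]
Let $y_i$ be the sum of $x_{vi}$ over the large side. The axioms give
$y_i^2=y_i$, $\sum_iy_i=b$ and $y_iY_S(i)=y_i$. Since $1-y_i$ is a square modulo
the axioms, the left side is at least $M^2b$. So $b=O(\sqrt{n\log n})$, a
contradiction.
\end{proof}

\end{document}
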